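\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bt}{\bm\theta}
\newcommand{\est}{\widetilde{\bm\theta}_{wn}}

\title{A short proof of weak convergence for self-weighted\\
quantile regression in the quantile GARCH model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the uniform Bahadur representation and the
Gaussian limit obtained by Zhu, Tan, Zheng and Li (2023) for the self-weighted
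quantile regression process of the quantile GARCH model. The objective function
is not convex in the GARCH parameters, but it is convex in the ARCH($\infty$)
coefficients. Shrinking the estimator along a chord in the space of these
coefficients gives the uniform $\sqrt n$ rate, with no preliminary proof of
consistency. A quadratic expansion is then needed at the scale $n^{-1/2}$ only.
Both this expansion and the tightness of the leading term follow from one bound
for a weighted empirical process on the unit interval. The proof uses weighted
second moments in place of third moments, and only continuity of the conditional
density and the coefficient functions.
\end{abstract}

\section{Introduction}

The ARCH and GARCH models of \citet{Engle1982} and \citet{Bollerslev1986} are
standard tools for forecasting conditional quantiles of financial returns. They
impose the same dynamics at every quantile level. Following the quantile
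autoregression of \citet{KX2006}, \citet{ZTZL2023} removed this restriction by
letting the coefficients of a linear GARCH($1,1$) model depend on the level
$\tau$. They estimated the coefficient functions by quantile regression (QR),
with the self-weights of \citet{Ling2005} to allow for heavy tails. Their main
result, Theorem 3.2, states that the estimator has a Bahadur representation
uniformly in $\tau$ and converges weakly to a Gaussian process.

For linear QR, such results have short proofs based on convexity; see
\citet{Pollard1991}, \citet{HP1993} and \citet{Knight1998} for a fixed level, and
\citet{Kato2009} for the process. In GARCH-type models the objective function is
neither convex nor differentiable, and other methods have been used; see
\citet{ZL2011} and \citet{NL2016} for results at a fixed level. The proof of
\citet{ZTZL2023}, the only one of their theorem that we know of, extends the
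approach of \citet{ZL2011}. It first establishes uniform consistency. It then
expands the objective function at all small scales, by the bracketing method of
\citet{Pollard1985} on dyadic annuli, and makes five remainder terms uniform in
$\tau$ one at a time. Tightness of the leading term takes a further argument.

The proof given here is simpler in three respects. First, it recovers convexity.
The model is a curved three-dimensional subset of a linear QR model with
infinitely many regressors. If the estimator were far from the true value, then
the chord joining the two in the linear model would contain a point at distance
$M/\sqrt n$ with an impossibly small loss. That point need not lie in the GARCH
family. Shrinking along a segment is a familiar device for convex losses
\citep{HP1993,vdG2002}, and so is passing to the star-shaped hull of a class
\citep{BBM2005}. Our observation is that, in the ARCH($\infty$) coordinates, it
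replaces both the consistency theorem and the analysis over annuli.

Secondly, all the uniformity in $\tau$ comes from one lemma on a randomly
weighted empirical process with a scalar index. Results of this kind are due to
\citet{KO1994}. We prove the version needed here from scratch, by bounding the
product of two adjacent increments as in \citet{KS1999}. With a stopping
argument, Doob's inequality gives that bound under a second moment alone.

Finally, the initial values are removed by a pathwise Lipschitz bound, and no
second derivative of the conditional quantile function or derivative of the
conditional density appears.

Section \ref{sec:model} recalls the model and its linear form. Section
\ref{sec:qr} states the results and compares the assumptions with the original
ones, two of which must be read as they are used in the original proof; see
Remark \ref{rem:assum}. Section \ref{sec:con} concludes, and the Appendix
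contains the complete proofs. We write $\|\cdot\|$ for the Euclidean norm,
$\|X\|_2=(EX^2)^{1/2}$, and $\rightsquigarrow$ for weak convergence. The bounded
functions on $\T$, with the supremum norm, form the space $\ell^\infty(\T)$.
Probabilities are outer probabilities where necessary.

\section{The quantile GARCH(1,1) model}\label{sec:model}

\subsection{The model}

Let $\F_t=\sigma(y_t,y_{t-1},\ldots)$. For
$\bt=(\omega,\alpha_1,\beta_1)'\in\Theta\subset\mathbb R^2\times[0,1)$, put
\[
q_t(\bt)=\omega+\alpha_1\sum_{j=1}^\infty\beta_1^{j-1}|y_{t-j}|.
\]
The quantile GARCH($1,1$) process is $y_t=q_t(\bt(U_t))$, where the $U_t$ are
independent standard uniform innovations,
$\bt(\tau)=(\omega(\tau),\alpha_1(\tau),\beta_1(\tau))'$, the function
$q_t(\bt(\tau))$ is increasing in $\tau$, and $\omega(0.5)=\alpha_1(0.5)=0$. Fix
a compact set $\T\subset(0,1)$. The only feature of the model that we use is that
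the conditional quantiles are
\begin{equation}\label{model}
Q_\tau(y_t\mid\F_{t-1})=q_t(\bt(\tau)),\qquad \bt(\tau)\in\Theta,\quad\tau\in\T.
\end{equation}

\subsection{The linear form}

Let $x_{t0}=1$ and $\gamma_0(\bt)=\omega$, and for $j\ge1$ let $x_{tj}=|y_{t-j}|$
and $\gamma_j(\bt)=\alpha_1\beta_1^{j-1}$. With $\bm\gamma=(\gamma_j)_{j\ge0}$,
\[
q_t(\bt)=v_t(\bm\gamma(\bt)),\qquad\text{where}\qquad
v_t(\bm a)=\sum_{j=0}^\infty a_jx_{tj}.
\]
Since $v_t$ is linear, any convex loss of $y_t-v_t(\bm a)$ is convex in the
sequence $\bm a$. We shall use this convexity along the normalized chords
\begin{equation}\label{chord}
\bm d(\tau,\bt)=\frac{\bm\gamma(\bt)-\bm\gamma(\bt(\tau))}{\|\bt-\bt(\tau)\|},
\qquad \tau\in\T,\quad\bt\in\Theta\setminus\{\bt(\tau)\}.
\end{equation}

\section{Quantile regression}\label{sec:qr}

\subsection{Self-weighted estimation}

Let $\psi_\tau(x)=\tau-I(x<0)$ and $\rho_\tau(x)=x\psi_\tau(x)$. Replacing the
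unobserved $y_0,y_{-1},\ldots$ by zero turns $q_t(\bt)$ into
$\widetilde q_t(\bt)=\sum_{j=0}^{t-1}\gamma_j(\bt)x_{tj}$. Given weights $w_t$,
the self-weighted QR estimator $\est(\tau)$ is any minimizer over $\Theta$ of
\[
\widetilde L_n(\tau,\bt)=\sum_{t=1}^nw_t\rho_\tau(y_t-\widetilde q_t(\bt)).
\]
Write $F_{t-1}$ and $f_{t-1}$ for the distribution function and density of $y_t$
given $\F_{t-1}$.

\begin{assum}\label{a1}
The process $\{y_t\}$ is strictly stationary and ergodic, with $E|y_t|^s<\infty$
for some $s\in(0,1)$.
\end{assum}

\begin{assum}\label{a2}
(i) $\Theta$ is compact, so that $\beta_1\le\bar\beta$ on $\Theta$ for some
$\bar\beta\in(0,1)$. (ii) For each $\tau\in\T$, $\bt(\tau)$ lies in the interior
of $\Theta$.
\end{assum}

\begin{assum}\label{a3}
Almost surely, $f_{t-1}$ is bounded by a constant $\bar f$, and is positive and
continuous on $\{x:0<F_{t-1}(x)<1\}$.
\end{assum}

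\begin{assum}\label{a4}
$w_t=w(y_{t-1},y_{t-2},\ldots)$ for a measurable $w\ge0$, and the moments
$m_j=E[(w_t+w_t^2)(1+y_{t-j}^2)]$ satisfy
$\sum_{j\ge1}j\bar\beta^{j}m_j^{1/2}<\infty$.
\end{assum}

\begin{assum}\label{a5}
$\bt(\cdot)$ is continuous on $\T$.
\end{assum}

\subsection{Asymptotic properties}

With a dot denoting the gradient in $\bt$, define
\begin{align*}
\bm T_n(\tau)&=n^{-1/2}\sum_{t=1}^nw_t\dot q_t(\bt(\tau))
 \psi_\tau\bigl(y_t-q_t(\bt(\tau))\bigr),\\
\Omega_{0w}(\tau_1,\tau_2)&=E\bigl[w_t^2\dot q_t(\bt(\tau_1))\dot q_t'(\bt(\tau_2))\bigr],\\
\Omega_{1w}(\tau)&=E\bigl[w_tf_{t-1}(F_{t-1}^{-1}(\tau))
 \dot q_t(\bt(\tau))\dot q_t'(\bt(\tau))\bigr],\\
\Sigma_w(\tau_1,\tau_2)&=(\min\{\tau_1,\tau_2\}-\tau_1\tau_2)\,
 \Omega_{1w}^{-1}(\tau_1)\Omega_{0w}(\tau_1,\tau_2)\Omega_{1w}^{-1}(\tau_2).
\end{align*}
The first theorem takes the place of uniform consistency. The second is Theorem
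3.2 of \citet{ZTZL2023}.

\begin{thm}\label{thm:rate}
Let \eqref{model} hold with $\Omega_{1w}(\tau)$ nonsingular for each $\tau\in\T$.
Under Assumptions \ref{a1}, \ref{a2}(i) and \ref{a3}--\ref{a5},
$\sup_{\tau\in\T}\|\est(\tau)-\bt(\tau)\|=O_p(n^{-1/2})$.
\end{thm}

\begin{thm}\label{thm:main}
Let \eqref{model} hold with $\Omega_{1w}(\tau)$ nonsingular for each $\tau\in\T$.
Under Assumptions \ref{a1}--\ref{a5},
\[
\sup_{\tau\in\T}\bigl\|\sqrt n(\est(\tau)-\bt(\tau))
 -\Omega_{1w}^{-1}(\tau)\bm T_n(\tau)\bigr\|=o_p(1),
\]
and $\sqrt n(\est(\cdot)-\bt(\cdot))\rightsquigarrow\mathbb G(\cdot)$ in
$(\ell^\infty(\T))^3$, where $\mathbb G$ is a centered Gaussian process with
covariance kernel $\Sigma_w$.
\end{thm}

Assumption \ref{a5} is vacuous when $\T$ is a single point, so the pointwise
result needs no separate proof.

\begin{cor}
If \eqref{model} and Assumptions \ref{a1}--\ref{a4} hold for $\T=\{\tau\}$ and
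$\Omega_{1w}(\tau)$ is nonsingular, then
$\sqrt n(\est(\tau)-\bt(\tau))\rightsquigarrow N(\bm 0,\Sigma_w(\tau,\tau))$.
\end{cor}

\begin{remark}[Comparison with the original assumptions]\label{rem:assum}
Assumptions \ref{a1} and \ref{a2} are those of \citet{ZTZL2023}. Assumption
\ref{a3} drops their bound on the derivative of $f_{t-1}$, and Assumption
\ref{a5} weakens their Lipschitz condition. Their positive definiteness condition
on $\Sigma_w$ presupposes that $\Omega_{1w}$ is nonsingular.

Two points are implicit in their statement and explicit in ours. The first is the
compactness of $\T$, which the uniform convergence theorems that they invoke
require. The second concerns the weights. Their Assumption 4 is printed lag by
lag, as $E(w_t)<\infty$ and $E(w_t|y_{t-j}|^3)<\infty$ for $j\ge1$, for
stationary $\F_{t-1}$-measurable weights. Their proof treats $(y_t,w_t)$ as
jointly stationary and takes the assumption to include
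\begin{equation}\label{orig}
E(w_t^2\Delta_{\rho,t}^2)<\infty\qquad\text{and}\qquad
E(w_t\Delta_{\rho,t}^2)<\infty,
\end{equation}
together with third-moment bounds; see the proofs of their Theorem 3.2 and Lemmas
A.3 and A.7. There $\rho$ is our $\bar\beta$, and $\Delta_{\rho,t}$ is within
constant factors of $1+\sum_{j\ge1}j^3\rho^j|y_{t-j}|$. Now \eqref{orig} gives
$j\bar\beta^jm_j^{1/2}=O(j^{-2})$, so it implies Assumption \ref{a4}. So does the
usual condition on self-weights, Assumption 2.4 of \citet{ZL2011}. Finiteness at
each separate lag does not by itself give \eqref{orig} or Assumption \ref{a4},
and neither proof covers weights that have only that property.
\end{remark}

\begin{remark}[Examples of weights]
For $w_t\equiv1$, Assumption \ref{a4} says that $E(y_t^2)<\infty$, whereas the
original theorem needs $E|y_t|^3<\infty$. The weights recommended by
\citet{ZTZL2023}, in their stationary form with a fixed $c>0$, are
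$w_t=(\sum_{j\ge1}e^{-\log^2j}\max\{1,|y_{t-j}|/c\})^{-3}$. They satisfy
$w_t\le1$ and $w_ty_{t-j}^2\le c^2e^{3\log^2j}$, so Assumption \ref{a4} holds
with no further moment of $y_t$.
\end{remark}

\begin{remark}[Tightness]
The first coordinate of $\bm T_n(\tau+\delta)-\bm T_n(\tau)$ has variance
$E(w_t^2)\delta(1-\delta)$. Hence the variance bound of order $\delta^{3/2}$ in
the original tightness argument cannot hold. Lemma \ref{lem:emp} also repairs
this step, by using the disjointness of adjacent intervals.
\end{remark}

\section{Conclusion and discussion}\label{sec:con}

The weak convergence of the self-weighted QR process follows from a local
expansion for linear QR and convexity along chords. The GARCH($1,1$) form enters
only through the smoothness and geometric decay of the $\gamma_j$, and through
the fact that the chords \eqref{chord} stay away from zero. The same approach may
therefore be useful for other parametric ARCH($\infty$) quantile models. We have
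not treated the composite QR estimator of \citet{ZTZL2023} under
misspecification, where the scores are no longer martingale differences.

\appendix
\section*{Appendix}

Section \ref{app:not} fixes notation and states the textbook results that we use.
Section \ref{app:proofs} derives the theorems from four lemmas and then proves
the lemmas. The conditions of Theorem \ref{thm:rate} are in force throughout, and
the constant $C$ may change from line to line.

\section{Notation}\label{app:not}

Write $E_{t-1}$ and $\Pr_{t-1}$ for conditioning on $\F_{t-1}$. Call a sequence
\emph{predictable} if its $t$th term is a fixed measurable function of
$(y_{t-1},y_{t-2},\ldots)$. Such a sequence $\{g_t\}$ is stationary and ergodic.
If $E(g_t^2)<\infty$, then $n\Pr(g_t^2>n\epsilon)\to0$ for every $\epsilon>0$,
and hence
\begin{equation}\label{max}
n^{-1/2}\max_{t\le n}|g_t|=o_p(1).
\end{equation}

Let $c_j=C_0(j+1)\bar\beta^j$, with $C_0$ so large that $|\gamma_j|\le c_j$ and
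$\|\dot\gamma_j\|\le c_j$ on the convex hull of $\Theta$ for all $j\ge0$. The sum
$\Delta_t=\sum_{j\ge0}c_jx_{tj}$ is almost surely finite, since
$E(\Delta_t^s)\le\sum_jc_j^sE(x_{tj}^s)<\infty$. Assumption \ref{a4} and
Minkowski's inequality give
\begin{equation}\label{mom}
\sum_{j\ge0}c_j\|w_tx_{tj}\|_2<\infty\qquad\text{and}\qquad
E[(w_t+w_t^2)\Delta_t^2]<\infty.
\end{equation}
For $M>0$, the set $\A_M=\{\bm a:|a_j|\le Mc_j\text{ for all }j\}$ is compact in
$\ell^1$. On it, $v_t$ is continuous and $|v_t|\le M\Delta_t$. By the mean value
theorem, the chords \eqref{chord} lie in $\A_1$.

Put $Q_t(\tau)=q_t(\bt(\tau))$, which is continuous in $\tau\in\T$. From now on
$U_t$ denotes $F_{t-1}(y_t)$, which is $\F_t$-measurable and is uniform on
$(0,1)$ given $\F_{t-1}$. Since $F_{t-1}$ is continuous, and is strictly
increasing where $0<F_{t-1}<1$, almost surely
\begin{equation}\label{pit}
F_{t-1}(Q_t(\tau))=\tau\quad\text{and}\quad I(y_t\le x)=I(U_t\le F_{t-1}(x))
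\quad\text{for all }\tau\in\T,\ x\in\mathbb R.
\end{equation}
The local loss of the linear model, its score and its curvature are
\begin{align*}
H_n(\tau,\bm a)&=\sum_{t=1}^nw_t\bigl[\rho_\tau\bigl(y_t-Q_t(\tau)-n^{-1/2}v_t(\bm a)\bigr)
 -\rho_\tau\bigl(y_t-Q_t(\tau)\bigr)\bigr],\\
S_n(\tau,\bm a)&=\sum_{j\ge0}a_jV_{nj}(\tau),\quad\text{where}\quad
 V_{nj}(\tau)=n^{-1/2}\sum_{t=1}^nw_tx_{tj}[\tau-I(U_t\le\tau)],\\
J(\tau,\bm a)&=E\bigl[w_tf_{t-1}(Q_t(\tau))v_t^2(\bm a)\bigr].
\end{align*}
The function $H_n(\tau,\cdot)$ is convex and vanishes at $\bm0$. By \eqref{mom}
and dominated convergence, $J$ is continuous on $\T\times\A_M$. Define $L_n$ as
$\widetilde L_n$ with $q_t$ in place of $\widetilde q_t$, so that
\begin{equation}\label{LH}
L_n(\tau,\bt)-L_n(\tau,\bt(\tau))
 =H_n\bigl(\tau,\sqrt n[\bm\gamma(\bt)-\bm\gamma(\bt(\tau))]\bigr).
\end{equation}

Processes $X_n$ are \emph{stochastically equicontinuous} if, for every
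$\epsilon>0$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}
\Pr\Bigl(\sup_{|\tau-\tau'|\le\delta}\|X_n(\tau)-X_n(\tau')\|>\epsilon\Bigr)=0.
\]
Besides the ergodic theorem and Doob's $L^2$ inequality, we use three standard
facts.
\begin{itemize}
\item[(F1)] If $\{\bm\zeta_t\}$ is a stationary, ergodic, square integrable
martingale difference sequence, then
$n^{-1/2}\sum_{t=1}^n\bm\zeta_t\rightsquigarrow N(\bm0,E\bm\zeta_t\bm\zeta_t')$
\citep[with the Cram\'er--Wold device]{Bill1961}.

\item[(F2)] Stochastically equicontinuous processes with bounded paths on $\T$
converge weakly in the supremum norm if their finite-dimensional distributions
converge \citep[Theorems 1.5.4 and 1.5.7]{VW1996}.

\item[(F3)] Let $X$ have right-continuous paths on a closed subinterval of
$[0,1]$ of length $\delta$. For $\tau_1\le\tau_2\le\tau_3$ in that interval, put
$\Lambda(\tau_1,\tau_2,\tau_3)=\min\{|X(\tau_2)-X(\tau_1)|,|X(\tau_3)-X(\tau_2)|\}$.
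If $\Pr(\Lambda(\tau_1,\tau_2,\tau_3)\ge\lambda)\le b(\tau_3-\tau_1)^2/\lambda^4$
for all such triples and all $\lambda>0$, then
$\Pr(\sup\Lambda\ge\lambda)\le Kb\delta^2/\lambda^4$ with an absolute constant
$K$ \citep[Theorem 10.3 with $\alpha=\beta=1$]{Bill1999}.
\end{itemize}

\section{Technical proofs}\label{app:proofs}

\subsection{Proofs of Theorems \ref{thm:rate} and \ref{thm:main}}

Lemma \ref{lem:emp}(ii) below, applied to $g_t=w_tx_{tj}$, gives
\begin{equation}\label{V}
E\sup_{\tau\in\T}|V_{nj}(\tau)|\le C\|w_tx_{tj}\|_2\qquad\text{for all $n$ and $j$}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By \eqref{V} and \eqref{mom}, $W_n=\sum_jc_j\sup_\tau|V_{nj}(\tau)|$ is $O_p(1)$.
Fix $M>0$. Suppose that $R=\sqrt n\|\est(\tau)-\bt(\tau)\|\ge M$ for some
$\tau\in\T$, and let $\bm d=\bm d(\tau,\est(\tau))$. By \eqref{LH} and Lemma
\ref{lem:init}, $H_n(\tau,R\bm d)\le Z(\infty)$. Convexity then gives
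\[
H_n(\tau,M\bm d)\le\frac MRH_n(\tau,R\bm d)\le Z(\infty).
\]
On the other hand, $M\bm d\in\A_M$, so Lemmas \ref{lem:quad} and \ref{lem:chord}
give
\[
H_n(\tau,M\bm d)\ge\kappa M^2/2-MW_n-o_p(1),
\]
where the $o_p(1)$ term depends on neither $\tau$ nor $\bm d$. Therefore
\[
\limsup_{n\to\infty}\Pr\Bigl(\sup_{\tau\in\T}\sqrt n\|\est(\tau)-\bt(\tau)\|>M\Bigr)
\le\limsup_{n\to\infty}\Pr\bigl(MW_n+Z(\infty)+1\ge\kappa M^2/2\bigr),
\]
and the right side tends to zero as $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The leading term.} Let
$\bm T_n^*(\tau)=\sum_{j\ge0}\dot\gamma_j(\bt(\tau))V_{nj}(\tau)$. By
\eqref{pit}, $\bm T_n^*(\tau)$ and $\bm T_n(\tau)$ differ only through those $t$
with $U_t=\tau$. The $U_t$ are almost surely distinct, so \eqref{max} gives
\[
\sup_{\tau\in\T}\|\bm T_n(\tau)-\bm T_n^*(\tau)\|
\le n^{-1/2}\max_{t\le n}w_t\Delta_t=o_p(1).
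\]
Each term of the series defining $\bm T_n^*$ is stochastically equicontinuous, by
Lemma \ref{lem:emp}(i), \eqref{V} and Assumption \ref{a5}. The sum of the terms
with $j>k$ has expected supremum norm at most $C\sum_{j>k}c_j\|w_tx_{tj}\|_2$,
which is free of $n$ and tends to zero as $k\to\infty$. Hence $\bm T_n^*$ is
stochastically equicontinuous. The variables $\tau-I(U_t\le\tau)$ have
conditional mean zero and conditional covariances
$\min\{\tau_1,\tau_2\}-\tau_1\tau_2$. By (F1) and (F2), $\bm T_n^*$ converges
weakly to a centered Gaussian process with kernel
$(\min\{\tau_1,\tau_2\}-\tau_1\tau_2)\Omega_{0w}(\tau_1,\tau_2)$.

The matrix $\Omega_{1w}(\tau)$ is positive definite, and is continuous in $\tau$
by dominated convergence. Its eigenvalues are thus bounded away from zero on
$\T$, and $\bm u_n^*:=\Omega_{1w}^{-1}\bm T_n^*\rightsquigarrow\mathbb G$. It
remains to show that $\widetilde{\bm u}_n(\tau):=\sqrt n(\est(\tau)-\bt(\tau))$
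equals $\bm u_n^*(\tau)+o_p(1)$ uniformly in $\tau$.

\emph{The representation.} Fix $M>0$. The compact set $\bt(\T)$ lies in the
interior of $\Theta$. So for large $n$ we have $\bt(\tau)+n^{-1/2}\bm u\in\Theta$
whenever $\tau\in\T$ and $\|\bm u\|\le M$, and the sequences
\[
\bm a_n=\sqrt n\bigl[\bm\gamma(\bt(\tau)+n^{-1/2}\bm u)-\bm\gamma(\bt(\tau))\bigr]
\qquad\text{and}\qquad
\bm a=\bigl(\bm u'\dot\gamma_j(\bt(\tau))\bigr)_{j\ge0}
\]
lie in $\A_M$. Let $\delta_{nj}$ be the supremum of $|a_{nj}-a_j|$ over these
$\tau$ and $\bm u$. Then $\delta_{nj}\le2Mc_j$, and $\delta_{nj}\to0$ for each
$j$ because $\gamma_j$ is a polynomial. By \eqref{V}, \eqref{mom} and dominated
convergence,
\[
E\sup_{\tau,\bm u}|S_n(\tau,\bm a_n)-S_n(\tau,\bm a)|
\le C\sum_j\delta_{nj}\|w_tx_{tj}\|_2\to0.
\]
Also $J(\tau,\bm a_n)-J(\tau,\bm a)\to0$ uniformly, since $\sum_j\delta_{nj}\to0$
and $J$ is uniformly continuous on $\T\times\A_M$. Now
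$S_n(\tau,\bm a)=\bm u'\bm T_n^*(\tau)$ and
$J(\tau,\bm a)=\bm u'\Omega_{1w}(\tau)\bm u$. Thus \eqref{LH} and Lemma
\ref{lem:quad} give, uniformly in $\tau\in\T$ and $\|\bm u\|\le M$,
\[
L_n(\tau,\bt(\tau)+n^{-1/2}\bm u)-L_n(\tau,\bt(\tau))
=-\bm u'\bm T_n^*(\tau)+\tfrac12\bm u'\Omega_{1w}(\tau)\bm u+o_p(1).
\]
Consider the event that $\|\widetilde{\bm u}_n\|\le M$ and $\|\bm u_n^*\|\le M$
throughout $\T$. On it, subtract the expansion at $\bm u_n^*$ from the expansion
at $\widetilde{\bm u}_n$ and apply Lemma \ref{lem:init}. Uniformly in $\tau$,
\begin{align*}
\tfrac12(\widetilde{\bm u}_n-\bm u_n^*)'\Omega_{1w}(\tau)(\widetilde{\bm u}_n-\bm u_n^*)
&=L_n(\tau,\est(\tau))-L_n(\tau,\bt(\tau)+n^{-1/2}\bm u_n^*)+o_p(1)\\
&\le Z(2Mn^{-1/2})+o_p(1)=o_p(1).
\end{align*}
By Theorem \ref{thm:rate} and the weak convergence of $\bm u_n^*$, the lower
limit of the probability of this event tends to one as $M\to\infty$. Hence
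$\sup_\tau\|\widetilde{\bm u}_n(\tau)-\bm u_n^*(\tau)\|=o_p(1)$.
\end{proof}

\subsection{Lemmas for Theorems \ref{thm:rate} and \ref{thm:main}}

Lemma \ref{lem:emp} is the empirical process bound, and it yields the quadratic
expansion in Lemma \ref{lem:quad}. Lemma \ref{lem:chord} provides identification,
and Lemma \ref{lem:init} removes the initial values.

\begin{lemma}\label{lem:emp}
Let $g_t\ge0$ and $h_t$ be predictable with $E(g_t^2)<\infty$. For
$\tau\in[0,1]$, put
\[
X_n^h(\tau)=n^{-1/2}\sum_{t=1}^ng_t\bigl[I(U_t\le\tau+n^{-1/2}h_t)
 -{\Pr}_{t-1}(U_t\le\tau+n^{-1/2}h_t)\bigr].
\]
Then (i) $X_n^h$ is stochastically equicontinuous; (ii)
$E\sup_\tau|X_n^0(\tau)|\le C\|g_t\|_2$ for an absolute constant $C$; and (iii)
if $E(g_t|h_t|)<\infty$, then uniformly in $\tau\in\T$,
\[
n^{-1/2}\sum_{t=1}^ng_t\bigl[I(U_t\le\tau+n^{-1/2}h_t)-I(U_t\le\tau)\bigr]
=E(g_th_t)+o_p(1).
\]
\end{lemma}

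\begin{lemma}\label{lem:quad}
For each $M>0$, $H_n=-S_n+J/2+o_p(1)$ uniformly on $\T\times\A_M$.
\end{lemma}

\begin{lemma}\label{lem:chord}
There is $\kappa>0$ such that $J(\tau,\bm d(\tau,\bt))\ge\kappa$ for all the
chords \eqref{chord}.
\end{lemma}

\begin{lemma}\label{lem:init}
There is a nondecreasing random function $Z\ge0$ on $(0,\infty]$ such that,
almost surely, $Z(\infty)<\infty$, $Z(\delta)\to0$ as $\delta\downarrow0$, and
\[
L_n(\tau,\est(\tau))-L_n(\tau,\bt)\le Z(\delta)
\]
for all $n$, $\tau\in\T$ and $\bt\in\Theta$ with $\|\est(\tau)-\bt\|\le\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:emp}]
Fix $n$ and $\sigma>0$. Let $X$ be the process $X_n^h$ with $n^{-1/2}g_t$
replaced by the $\F_{t-1}$-measurable weight
\[
\bar g_t=n^{-1/2}g_tI(g_1^2+\cdots+g_t^2\le n\sigma^2).
\]
Then $\sum_{t=1}^n\bar g_t^2\le\sigma^2$, and $X=X_n^h$ outside an event of
probability at most $E(g_t^2)/\sigma^2$. The variables $\xi_t=U_t-n^{-1/2}h_t$
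have conditional densities bounded by one. In particular they are almost surely
distinct, so the jumps of the right-continuous process $X$ are at most
$G_n=n^{-1/2}\max_{t\le n}g_t$.

Let $\tau_1\le\tau_2\le\tau_3$ and $\ell=\tau_3-\tau_1$. Denote the $t$th
summands of $X(\tau_2)-X(\tau_1)$ and $X(\tau_3)-X(\tau_2)$ by $\zeta_t$ and
$\eta_t$. Their partial sums $A_t$ and $B_t$ are bounded martingales with
$A_0=B_0=0$, and
\[
E_{t-1}\zeta_t^2\le\ell\bar g_t^2,\qquad E_{t-1}\eta_t^2\le\ell\bar g_t^2,\qquad
|\zeta_t\eta_t|\le\ell\bar g_t^2.
\]
For the last bound, note that $\xi_t$ misses at least one of $(\tau_1,\tau_2]$
and $(\tau_2,\tau_3]$. So in absolute value one centered indicator is at most
$\ell$ and the other is at most one. Now
\[
A_nB_n=\sum_{t=1}^nA_{t-1}\eta_t+\sum_{t=1}^nB_{t-1}\zeta_t+\sum_{t=1}^n\zeta_t\eta_t.
\]
By orthogonality and Doob's inequality, the first sum has second moment at most
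$\ell\sigma^2E\max_{t\le n}A_t^2\le4\ell\sigma^2E(A_n^2)\le4\ell^2\sigma^4$. The
same holds for the second sum, and the third is at most $\ell\sigma^2$ in
absolute value. Hence $\|A_nB_n\|_2\le5\ell\sigma^2$, and
\[
\Pr(\min\{|A_n|,|B_n|\}\ge\lambda)\le25\sigma^4\ell^2/\lambda^4.
\]

By (F3), on an interval $[\tau_0,\tau_0+\delta]$ we have $\sup\Lambda<\lambda$
except with probability at most $C\sigma^4\delta^2/\lambda^4$. When
$\sup\Lambda<\lambda$, we have $|X-X(\tau_0)|\le2\lambda+G_n$ on that interval.
Indeed, at the first point $\tau_*$ where $|X-X(\tau_0)|\ge\lambda$, if there is
one, this quantity is at most $\lambda+G_n$; and afterwards
$|X-X(\tau_*)|<\lambda$ by the definition of $\Lambda$. Split $[0,1]$ into $k$
equal intervals and put
$D_{nk}=\max_{0\le i<k}\sup_{i/k\le\tau\le(i+1)/k}|X_n^h(\tau)-X_n^h(i/k)|$. We
obtain
\begin{equation}\label{osc}
\Pr(D_{nk}>2\lambda+G_n)\le\frac{C\sigma^4}{k\lambda^4}+\frac{E(g_t^2)}{\sigma^2}
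\qquad\text{for all }\lambda,\sigma>0.
\end{equation}

For (i), take first $\sigma$ and then $k$ large in \eqref{osc}, and use
\eqref{max}.

For (ii), we may assume that $\|g_t\|_2=1$, so that $E(G_n)\le1$. Take $h=0$,
$k=1$ and $\sigma=\lambda^{2/3}$. Then $D_{n1}=\sup_\tau|X_n^0(\tau)|$, and the
right side of \eqref{osc} is $C\lambda^{-4/3}$, which is integrable over
$\lambda\ge1$.

For (iii), orthogonality gives, for each $\tau$,
\[
E[X_n^h(\tau)-X_n^0(\tau)]^2\le E\bigl[g_t^2\min\{1,n^{-1/2}|h_t|\}\bigr]\to0.
\]
Together with (i), this shows that $\sup_\tau|X_n^h(\tau)-X_n^0(\tau)|=o_p(1)$.
The sum in (iii) is $X_n^h(\tau)-X_n^0(\tau)$ plus
$n^{-1/2}\sum_tg_t[\Pr_{t-1}(U_t\le\tau+n^{-1/2}h_t)-\tau]$. Choose $\epsilon>0$
with $\T\subset[\epsilon,1-\epsilon]$. For all $\tau\in\T$, the last expression
differs from $n^{-1}\sum_tg_th_t$ by at most
$n^{-1}\sum_tg_t|h_t|I(|h_t|>\epsilon\sqrt n)$, whose mean tends to zero. The
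ergodic theorem now gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
Consider predictable triples $\bm p_t=(p_{1t},p_{2t},p_{3t})$ with
$\bm0\le\bm p_t\le M\Delta_t\cdot(w_t,\bar f,\bar f)$ componentwise, and put
\[
N_n(\tau,\bm p)=n^{-1/2}\sum_{t=1}^np_{1t}\,I\bigl(-p_{2t}<\sqrt n(U_t-\tau)\le p_{3t}\bigr),
\qquad\mu(\bm p)=E[p_{1t}(p_{2t}+p_{3t})].
\]
Both are nondecreasing in each component of $\bm p$. By \eqref{mom}, Lemma
\ref{lem:emp}(iii) applies with $g_t=p_{1t}$ and $h_t=p_{3t}$ or $h_t=-p_{2t}$.
Subtracting the two conclusions gives, for each fixed triple,
\begin{equation}\label{N}
\sup_{\tau\in\T}|N_n(\tau,\bm p)-\mu(\bm p)|=o_p(1).
\end{equation}

For $z=(\tau,\bm a,r,\epsilon)$ in the compact space
$\mathcal Z=\T\times\A_M\times[0,1]^2$, define
\[
h_t(z)=v_t(\bm a)\int_0^rf_{t-1}\bigl(Q_t(\tau)+\epsilon v_t(\bm a)x\bigr)\,dx,
\qquad
\bm p_t(z)=\bigl(w_t|v_t(\bm a)|,\ h_t^-(z),\ h_t^+(z)\bigr),
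\]
where $h^\pm=\max\{\pm h,0\}$. These triples satisfy the bound above, and
\begin{equation}\label{shift}
F_{t-1}\bigl(Q_t(\tau)+r\epsilon v_t(\bm a)\bigr)=\tau+\epsilon h_t(z).
\end{equation}
Almost surely, $\bm p_t(z)$ is continuous in $z$. At points with $\epsilon>0$
this follows from \eqref{shift}, and at points with $\epsilon=0$ from the
continuity of $f_{t-1}$ at $Q_t(\tau)$. We use the identity of \citet{Knight1998}
in the form $\rho_\tau(x-v)-\rho_\tau(x)=v\int_0^1[I(x\le rv)-\tau]\,dr$. With
\eqref{pit} and \eqref{shift}, and with $z_r=(\tau,\bm a,r,n^{-1/2})$, it gives
\begin{align}
(H_n+S_n)(\tau,\bm a)
&=\int_0^1n^{-1/2}\sum_{t=1}^nw_tv_t(\bm a)
 \bigl[I(U_t\le\tau+n^{-1/2}h_t(z_r))-I(U_t\le\tau)\bigr]\,dr\notag\\
&=\int_0^1N_n(\tau,\bm p(z_r))\,dr,\label{knight}
\end{align}
where the second equality holds because $v_t(\bm a)h_t(z_r)\ge0$.

We make \eqref{N} uniform in $z$ as in the classical uniform law of large numbers
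\citep{Jennrich1969}. For an open ball $B\subset\mathcal Z$, let
$\underline{\bm p}_t$ and $\overline{\bm p}_t$ be the componentwise infimum and
supremum of $\bm p_t(z)$ over $B$. By continuity, \eqref{mom} and dominated
convergence, $\mu(\overline{\bm p})-\mu(\underline{\bm p})\to0$ as $B$ shrinks to
its center. Given $\delta>0$, cover $\mathcal Z$ by finitely many balls for which
this difference is below $\delta$, and apply \eqref{N} to the finitely many
triples $\underline{\bm p}$ and $\overline{\bm p}$. Monotonicity yields
\[
\sup_{z\in\mathcal Z}|N_n(\tau,\bm p(z))-\mu(\bm p(z))|\le\delta+o_p(1),
\]
so this supremum is $o_p(1)$. Finally, $\mu(\bm p(z))$ is uniformly continuous on
$\mathcal Z$ and equals $rJ(\tau,\bm a)$ at $\epsilon=0$. Hence \eqref{knight}
equals $\int_0^1rJ(\tau,\bm a)\,dr+o_p(1)=J(\tau,\bm a)/2+o_p(1)$, uniformly on
$\T\times\A_M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chord}]
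The third coordinate of $\dot q_t(\bt)$ has the factor $\alpha_1$. So the
nonsingularity of $\Omega_{1w}(\tau)$ forces $\alpha_1(\tau)\ne0$, as well as
$\Pr(w_t>0)>0$. By compactness, $\inf_{\T}|\alpha_1(\tau)|>0$. Writing
$\bm b=\bm\gamma(\bt)-\bm\gamma(\bt(\tau))$, we have
\[
\omega-\omega(\tau)=b_0,\qquad\alpha_1-\alpha_1(\tau)=b_1,\qquad
\alpha_1(\tau)[\beta_1-\beta_1(\tau)]=b_2-\beta_1b_1.
\]
Thus, for some $c>0$, all the chords lie in the compact set
$\{\bm a\in\A_1:|a_0|+|a_1|+|a_2|\ge c\}$. Since $J$ is continuous, it suffices
to show that $J(\tau,\bm a)>0$ for $\bm a\ne\bm0$. As $f_{t-1}(Q_t(\tau))>0$,
this holds if $v_t(\bm a)\ne0$ almost surely.

If $a_j=0$ for all $j\ge1$, then $v_t(\bm a)=a_0\ne0$. Otherwise let $j\ge1$ be
the smallest index with $a_j\ne0$. Then $v_t(\bm a)$ is $a_j|y_{t-j}|$ plus an
$\F_{t-j-1}$-measurable variable. It vanishes with probability zero, because
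$y_{t-j}$ has a density given $\F_{t-j-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:init}]
Since $c_{t+i}\le t\bar\beta^{t-1}c_{i+1}$ for $i\ge0$, we have
$|q_t-\widetilde q_t|\le\sum_{j\ge t}c_jx_{tj}\le t\bar\beta^{t-1}\Delta_1$ on
$\Theta$. Both $q_t$ and $\widetilde q_t$ are Lipschitz on $\Theta$ with constant
$\Delta_t$, and $\rho_\tau$ is Lipschitz with constant one. Suppose that
$\|\bt_1-\bt_2\|\le\delta$. Pairing the four terms for each $t$ in the two
natural ways, we find that $L_n(\tau,\bt_1)-L_n(\tau,\bt_2)$ and
$\widetilde L_n(\tau,\bt_1)-\widetilde L_n(\tau,\bt_2)$ differ by at most
\[
Z(\delta):=2\sum_{t=1}^\infty w_t\min\{t\bar\beta^{t-1}\Delta_1,\ \delta\Delta_t\}.
\]
For $\bt_1=\est(\tau)$ the second of these differences is nonpositive, which
gives the stated inequality. Since $E(w_t)<\infty$, the series
$\sum_tt\bar\beta^{t-1}w_t$ converges almost surely. Hence $Z(\infty)<\infty$,
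and $Z(\delta)\to0$ as $\delta\downarrow0$ by dominated convergence.
\end{proof}

\end{document}
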